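# EXPONENTIAL STABILITY OF BARRIER-PROJECTIVE METHODS ON GENERAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

The barrier-projective method is studied for $C^2$ problems with equality constraints on an arbitrary closed convex set with non-empty interior. For Lipschitz barrier matrices satisfying a first-order regularity condition, exponential stability is shown to be equivalent to constraint regularity, strict complementarity, and local minimality with an error bound. For differentiable barrier matrices a criterion is obtained without assuming regularity. Every such set is shown to carry a Lipschitz barrier matrix that is largest up to locally bounded factors. If the set is subanalytic, this matrix exponentially stabilizes every point that any Lipschitz barrier matrix does. If, in addition, the constraints are $C^\infty$, it exponentially stabilizes all local minimizers for almost all linear perturbations of the objective and shifts of the constraints.

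## INTRODUCTION

Evtushenko and Zhadan [1] proposed to minimize a function on $\{x\in\Pi: g(x)=0\}$, with $\Pi$ convex, by multiplying the gradient of the Lagrange function by a matrix $G(x)$ that degenerates on the boundary of $\Pi$. Their main result [1, Theorem 2] gives sufficient conditions for a solution to be an exponentially stable equilibrium. It assumes constraint regularity, strict complementarity, and positivity of the Hessian of the Lagrange function on a tangent subspace. It also requires $G$ to be continuously differentiable and to satisfy three structural conditions. We show in Section 3 that these conditions force the curvature term of $\Pi$ to vanish, so that they cannot hold for a ball in dimension at least two or for the semidefinite cone.

The global theory of related flows, mainly for convex problems, was developed in [2, 3]. Local convergence for linear semidefinite programs was studied in [4], and discrete schemes for linearly constrained non-convex problems in [5]. More recent work treats limit points and spurious equilibria on the intersection of a convex set with a manifold [6], convergence of mirror flows with definable data [7], and the role of strict complementarity in rates for squared-variable parametrizations [8]. Matrix fields adapted to a general convex set are used in [9] to construct exact penalties. We know of no earlier criterion for exponential stability on general convex sets, and of no construction of a barrier matrix that is best for a given set.

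This paper addresses both questions. In Section 2 we find necessary conditions for exponential stability that hold for every Lipschitz barrier matrix. We prove that they are sufficient when the matrix is regular at the point in question, which is a weaker assumption than those of [1]. Since no linearization need exist, the proof uses a Lyapunov function built from a Moreau envelope, a device used for subgradient methods in [10]. Section 3 treats differentiable matrices. Section 4 constructs the largest barrier matrix, and Section 5 proves its optimality on subanalytic, in particular semialgebraic, sets. All stability statements are local. The largest matrix is obtained by an existence argument and need not come from a change of variables.

## 1. THE METHOD WITH A LIPSCHITZ BARRIER MATRIX

Let $\Pi\subset\mathbb R^n$ be closed and convex with non-empty interior, and let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Consider the problem

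$$\min_{x\in X}f(x),\qquad X=\{x\in\Pi: g(x)=0\},\tag{1.1}$$

and put $L(x,u)=f(x)+\langle u,g(x)\rangle$.

For $x\in\Pi$ let $K(x)$ be the closed cone generated by $\Pi-x$, and let

$$K^*(x)=\{q:\langle q,z-x\rangle\ge0\ \ \forall z\in\Pi\},\qquad S(x)=\operatorname{span}K^*(x),\qquad T(x)=S(x)^\perp .$$

Then $T(x)=K(x)\cap(-K(x))$. The Euclidean projection onto $\Pi$ is denoted by $\operatorname{pr}$. Thus $z=\operatorname{pr}y$ means that $z\in\Pi$ and $z-y\in K^*(z)$.

**Definition 1.** A vector field $V$ on $\Pi$ is *tangent* if $V(x)\in T(x)$ for all $x$. A *barrier* is a locally Lipschitz map $G$ from $\Pi$ to the symmetric positive semidefinite matrices such that $G(x)q=0$ for all $q\in K^*(x)$.

Fix $\tau>0$ and put $\Gamma=g_xGg_x^\top$. Wherever $\Gamma(x)$ is invertible, the method of [1] is

$$\dot x=F(x)=-G(x)L_x(x,u(x)),\qquad u(x)=\Gamma^{-1}(\tau g-g_xGf_x).\tag{1.2}$$

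The field $F$ is tangent and locally Lipschitz.

**Lemma 1.** *A locally Lipschitz tangent field $V$ on a relatively open part of $\Pi$ generates a local flow in $\Pi$, in both directions of time.*

**Proof.** Along solutions of $\dot x=V(\operatorname{pr}x)$, the derivative of $\frac12\operatorname{dist}^2(x,\Pi)$ is $\langle x-\operatorname{pr}x,V(\operatorname{pr}x)\rangle=0$. □

Put $R=G-Gg_x^\top\Gamma^{-1}g_xG$. We have $R=G^{1/2}(I-\pi)G^{1/2}$, where $\pi$ is the orthogonal projector onto the range of $G^{1/2}g_x^\top$. Hence $R\succeq0$ and $\ker R=\ker G+\operatorname{range}g_x^\top$. Substitution in (1.2) gives

$$g_xF=-\tau g,\tag{1.3}$$

$$F(z)=-R(z)f_x(z)=-R(z)\,[L_x(z,u)-\nu]\qquad(z\in X,\ u\in\mathbb R^m,\ \nu\in K^*(z)).\tag{1.4}$$

**Definition 2.** The *constraint regularity condition* (CRC) holds at $x$ if $g_x(x)T(x)=\mathbb R^m$.

Invertibility of $\Gamma(x)$ implies the CRC, and the converse holds when $\ker G(x)=S(x)$. The CRC implies Robinson's constraint qualification. Consequently, if $z$ is a local minimizer on $X$ of a $C^1$ function $\varphi$ and the CRC holds at $z$, then $\varphi_x(z)+g_x^\top(z)u\in K^*(z)$ for some $u$ [11, Section 3.1].

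In local arguments about a point $x_*\in\Pi$ we take $x_*=0$ and $f(0)=0$. The symbols $K,K^*,S,T$ then refer to this point, $P_S$ and $P_T$ are orthogonal projectors, and

$$A=g_x(x_*),\qquad T_0=T\cap\ker A.$$

The letters $c,C$ denote positive constants that may change from line to line. For $p\in K^*$ we use the standard equivalences

$$p\in\operatorname{ri}K^*\iff K\cap p^\perp=T\iff \exists c>0:\ \langle p,h\rangle\ge c\|P_Sh\|\ \ \forall h\in K.\tag{1.5}$$

**Lemma 2.** *Let $P$ be the orthogonal projector onto $\ker G(0)$, and let $q\in K^*$. Then, for $x\in\Pi$ near $0$,*

$$\|PG(x)q\|\le C\,(\|x\|\,\langle q,x\rangle)^{1/2}.$$

**Proof.** Let $x\ne0$ and $z=\operatorname{pr}(x-\|x\|q)$. Then $z=O(\|x\|)$, and $\nu=\|x\|q-(x-z)$ belongs to $K^*(z)$. The inequalities $\langle\nu,x-z\rangle\ge0$ and $\langle q,z\rangle\ge0$ give $\|x-z\|^2\le\|x\|\langle q,x\rangle$. Since $G(z)\nu=0$,

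$$PG(x)q=P[G(x)-G(z)]q+PG(z)(x-z)/\|x\|.$$

Both terms are $O(\|x-z\|)$, because $PG(z)=P[G(z)-G(0)]=O(\|x\|)$. □

**Definition 3.** A barrier $G$ is *regular* at $x_*$ if

(a) $\ker G(x_*)=S(x_*)$;

(b) for every $p\in\operatorname{ri}K^*(x_*)$ and $\delta>0$ there is $c>0$ such that $\langle p,G(x)p\rangle\ge c\|x-x_*\|$ for all $x\in\Pi$ near $x_*$ with $\langle p,x-x_*\rangle\ge\delta\|x-x_*\|$.

## 2. A CRITERION FOR EXPONENTIAL STABILITY

We call $x_*\in\Pi$ *exponentially stable* if $\Gamma(x_*)$ is invertible and there are $\mu,\lambda>0$ such that every solution of (1.2) starting in $\Pi$ near $x_*$ satisfies

$$\|x(t)-x_*\|\le\mu e^{-\lambda t}\|x(0)-x_*\|,\qquad t\ge0.$$

The initial point need not satisfy $g=0$. We shall use three properties of problem (1.1), none of which involves $G$.

**(SC)** *Strict complementarity:* $x_*\in X$ and $p=L_x(x_*,u_*)\in\operatorname{ri}K^*(x_*)$ for some $u_*$.

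**(QG)** *Quadratic growth:* $f(z)\ge f(x_*)+c\|z-x_*\|^2$ for $z\in X$ near $x_*$.

**(EB)** *Minimality with an error bound:* $x_*$ is a local minimizer, and there is $\kappa$ such that $\|z-x_*\|\le\kappa\|L_x(z,u)-\nu\|$ for all $z\in X$ near $x_*$, $u\in\mathbb R^m$ and $\nu\in K^*(z)$.

Suppose for a moment that $\Gamma(0)$ is invertible, $g(0)=0$ and $p=L_x(0,u_*)\in K^*$. Then $G(0)p=0$ gives $u(0)=u_*$, so $L_x(x,u(x))=p+O(\|x\|)$. Since $PG(x)=O(\|x\|)$ and $Pp=p$,

$$PF(x)=-PG(x)p+O(\|x\|^2),\qquad\langle p,F(x)\rangle=-\langle p,G(x)p\rangle+O(\|x\|^2).\tag{2.1}$$

Put $H=L_{xx}(0,u_*)$. Since $f=L(\cdot,u_*)$ on $X$, we also have

$$f(z)=\langle p,z\rangle+\tfrac12\langle z,Hz\rangle+o(\|z\|^2),\qquad Az=O(\|z\|^2)\qquad(z\in X).\tag{2.2}$$

**Theorem 1.** *Let $G$ be a barrier, $\tau>0$ and $x_*\in\Pi$.*

*(i) If $x_*$ is exponentially stable, then $\ker G(x_*)=S(x_*)$, and the CRC, (SC), (EB) and (QG) hold.*

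*(ii) If $G$ is regular at $x_*$, then $x_*$ is exponentially stable if and only if the CRC, (SC) and (EB) hold.*

**Proof.** Throughout, $\ell$ is a Lipschitz constant of $F$ near $0$.

(i) The CRC follows from the invertibility of $\Gamma(0)$. We have $F(0)=0$, so $g(0)=0$ by (1.3). Fix $t_1$ with $\mu e^{-\lambda t_1}\le\frac12$.

A solution starting at a small $z\in X$ stays in $X$ by (1.3). By (1.4) it satisfies $df/dt=-\langle f_x,Rf_x\rangle\le-c\|\dot x\|^2$. Since $f(x(t))\to0$ and $\|x(t_1)-z\|\ge\|z\|/2$,

$$f(z)\ge c\int_0^{t_1}\|\dot x\|^2dt\ge\frac{c\|z\|^2}{4t_1}.$$

This is (QG). Gronwall's inequality gives $\|\dot x(t)\|\le e^{\ell t}\|F(z)\|$, whence $\|z\|\le2t_1e^{\ell t_1}\|F(z)\|$. With (1.4) this proves (EB). As $0$ is a local minimizer, $p=L_x(0,u_*)\in K^*$ for some $u_*$, and (2.1) applies.

Let $h\in K\cap p^\perp$, and let $x_\varepsilon$ be the solution starting at $\operatorname{pr}(\varepsilon h)=\varepsilon h+o(\varepsilon)$. On any fixed interval $[0,t]$ we have $x_\varepsilon=O(\varepsilon)$, and the second relation in (2.1) gives $0\le\langle p,x_\varepsilon\rangle\le o(\varepsilon)$. Lemma 2 and the first relation in (2.1) now give $P\dot x_\varepsilon=o(\varepsilon)$, uniformly on the interval. Hence $Px_\varepsilon(t)=\varepsilon Ph+o(\varepsilon)$, and so $\|Ph\|\le\mu e^{-\lambda t}\|h\|$. As $t$ is arbitrary, $Ph=0$. Therefore

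$$K\cap p^\perp\subset(\ker G(0))^\perp\subset T\subset K\cap p^\perp.$$

These sets coincide, which proves that $\ker G(0)=S$ and, by (1.5), that (SC) holds.

(ii) Only sufficiency remains. The CRC and Definition 3(a) make $\Gamma$ invertible near $0$. Choose a closed ball $B$ about $0$ with $f\ge0$ on $X\cap B$. For $\gamma>0$ put

$$e(x)=\min_{z\in X\cap B}\Big[f(z)+\frac{\|z-x\|^2}{2\gamma}\Big].$$

For each small $x\in\Pi$ select a minimizer $z$, and put $w=(x-z)/\gamma$. Comparison with the point $0$ gives

$$f(z)+\frac\gamma2\|w\|^2=e(x)\le\frac{\|x\|^2}{2\gamma}.\tag{2.3}$$

In particular $\|z\|\le2\|x\|$. Thus $z$ is interior to $B$, and the multiplier rule yields $w=L_x(z,u)-\nu$ with $\nu\in K^*(z)$. By (1.4) and (EB),

$$F(z)=-R(z)w,\qquad\|x\|\le(\kappa+\gamma)\|w\|.\tag{2.4}$$

Since $\ker R(0)=S+\operatorname{range}A^\top$, there is $a>0$, independent of $\gamma$, such that

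$$\langle v,R(0)v\rangle+\|P_Sv\|^2+\|Av\|^2\ge3a\|v\|^2\qquad\forall v\in\mathbb R^n.$$

Fix $\gamma$ with $\ell\gamma\le a$, and take $x$ so small that $\|R(z)-R(0)\|\le a$. Then

$$\langle w,F(x)\rangle\le-\langle w,R(z)w\rangle+\ell\gamma\|w\|^2\le-a\|w\|^2+\|P_Sw\|^2+\|Aw\|^2.$$

Put $s=\langle p,x\rangle\ge0$. By (2.2) and (2.3), $\langle p,z\rangle=O(\|x\|^2)$. Hence (1.5) gives $\gamma\|P_Sw\|\le Cs+O(\|x\|^2)$. Also $\gamma Aw=g(x)+O(\|x\|^2)$. Using (2.4), we obtain $b,C_1>0$ such that, for small $x\in\Pi$,

$$\langle w,F(x)\rangle\le-3b\|x\|^2+C_1(s^2+\|g(x)\|^2).\tag{2.5}$$

Choose $\delta>0$ with $C_1\delta^2\le b$. By Definition 3(b) there is $c_1>0$ such that $\langle p,G(x)p\rangle\ge c_1s$ whenever $x$ is small and $s\ge\delta\|x\|$. So, whether or not $s\ge\delta\|x\|$,

$$C_1s^2\le b\|x\|^2+(C_1/c_1)\,s\,\langle p,G(x)p\rangle.\tag{2.6}$$

Set $\Lambda=C_1\max(1/c_1,1/\tau)$ and

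$$\Phi(x)=e(x)+\tfrac\Lambda2(s^2+\|g(x)\|^2),\qquad\zeta(x)=w+\Lambda\,(sp+g_x^\top(x)g(x)).$$

By (2.3) and (2.4), $c\|x\|^2\le\Phi(x)\le C\|x\|^2$ and $\|\zeta(x)\|\le C\|x\|$. Relations (1.3), (2.1), (2.5) and (2.6) give

$$\langle\zeta(x),F(x)\rangle\le-2b\|x\|^2+O(\|x\|^3)\le-b\|x\|^2.\tag{2.7}$$

Using the point $z$ selected for $x$ as a trial point for $e(y)$, we get, for small $y$,

$$\Phi(y)\le\Phi(x)+\langle\zeta(x),y-x\rangle+C\|y-x\|^2.\tag{2.8}$$

Thus the upper right derivative of the continuous function $\Phi(x(t))$ is at most $-c\,\Phi(x(t))$. Solutions starting close to $0$ therefore remain close to $0$ and obey the required estimate. □

The same function $\Phi$ handles the discrete method.

**Theorem 2.** *Let $G$ be regular at $x_*$, and let the CRC, (SC) and (EB) hold. For all sufficiently small $\alpha>0$ and all $x_0\in\Pi$ near $x_*$, the iterates $x_{k+1}=\operatorname{pr}(x_k+\alpha F(x_k))$ satisfy*

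$$\|x_k-x_*\|\le C(1-c\alpha)^k\|x_0-x_*\|.$$

**Proof.** Write $x_{k+1}=x_k+\alpha F(x_k)+\nu$ with $\nu\in K^*(x_{k+1})$. We have $\langle\nu,x_{k+1}-x_k\rangle\le0$ and $\langle\nu,F(x_{k+1})\rangle=0$. Therefore

$$\|\nu\|^2\le\alpha\langle\nu,F(x_{k+1})-F(x_k)\rangle\le\alpha^2\ell\,\|\nu\|\,\|F(x_k)\|,$$

so $\nu=O(\alpha^2\|x_k\|)$. By (2.7) and (2.8), $\Phi(x_{k+1})\le\Phi(x_k)-(b\alpha-C\alpha^2)\|x_k\|^2$. The assertion follows by induction from the two-sided bound on $\Phi$. □

We next give two ways of verifying (EB). The second is a variant of a theorem of Drusvyatskiy and Ioffe [12] on semialgebraic functions; here $f$ and $g$ are only $C^2$. For the properties of subanalytic sets used below, see [13].

**Lemma 3.** *Let $\Gamma(x_*)$ be invertible and let (SC) hold. Then (EB) holds in each of the following cases:*

*(a) $\langle h,Hh\rangle>0$ for all non-zero $h\in T_0$;*

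*(b) $\Pi$ is subanalytic and (QG) holds.*

**Proof.** Suppose the inequality in (EB) fails. Then there are $z_k\in X\setminus\{0\}$ tending to $0$, vectors $u_k$, and $\nu_k\in K^*(z_k)$ with

$$w_k=L_x(z_k,u_k)-\nu_k=o(\|z_k\|).$$

Multiplication by $g_x(z_k)G(z_k)$ gives $\Gamma(z_k)(u_k-u(z_k))=o(\|z_k\|)$. So $u_k-u_*=O(\|z_k\|)$, and $\nu_k-p=Hz_k+A^\top(u_k-u_*)+o(\|z_k\|)$. In view of (2.2),

$$\nu_k-p=O(\|z_k\|),\qquad\langle\nu_k-p,z_k\rangle=\langle z_k,Hz_k\rangle+o(\|z_k\|^2).\tag{2.9}$$

(a) Since $\langle\nu_k,z_k\rangle\le0$, we get $\langle p,z_k\rangle+\theta\langle z_k,Hz_k\rangle\le o(\|z_k\|^2)$ with $\theta=1$. If instead $0$ is not a local minimizer, (2.2) gives a sequence with the same property for $\theta=\frac12$. In either case (1.5) and (2.2) show that a limit point $h$ of $z_k/\|z_k\|$ lies in $T_0$ and satisfies $\langle h,Hh\rangle\le0$. This is a contradiction.

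(b) Local minimality follows from (QG). By (2.2) and (2.9), $2f(z_k)=\langle p+\nu_k,z_k\rangle+o(\|z_k\|^2)$. Hence, for suitable $c,C$, the point $(0,p)$ lies in the closure of the subanalytic set

$$\{(z,\nu):\ z\in\Pi,\ 0<\|z\|<1,\ \nu\in K^*(z),\ \|\nu-p\|\le C\|z\|,\ \langle p+\nu,z\rangle\ge c\|z\|^2\}.$$

The curve selection lemma gives an analytic curve, lying in this set for small $t>0$, of the form

$$z=t^jh+O(t^{j+1}),\quad h\ne0,\qquad \nu=p+t^j\eta+O(t^{j+1}).$$

The function $\langle\nu(t),z(\cdot)\rangle$ has a minimum at $t$, so $\langle\nu,\dot z\rangle=0$. Integrating $\langle p,\dot z\rangle=-\langle\nu-p,\dot z\rangle$ gives $\langle p,z\rangle=-\frac12t^{2j}\langle\eta,h\rangle+O(t^{2j+1})$. Hence $\langle p+\nu,z\rangle=O(t^{2j+1})$, contrary to the definition of the set. □

Theorem 1 and Lemma 3(a) contain [1, Theorem 2]. Indeed, the hypothesis of Lemma 3(a) is the second-order condition of [1], so only regularity needs checking. Write $G'[h]$ for the derivative of $G$ at $0$ along $h$. Condition 1 of [1] makes $G$ a barrier and gives Definition 3(a). Conditions 2 and 3 of [1] imply that $G'[h]p=0$ for $h\in T$ and that $\langle h,G'[h]p\rangle>0$ for $h\in S\setminus\{0\}$. If Definition 3(b) failed, some $h\in K\setminus T$ would satisfy $\langle p,G'[h]p\rangle=0$. The form $G'[h]$ is positive semidefinite on $S$, so we would have $0=\langle P_Sh,G'[h]p\rangle=\langle P_Sh,G'[P_Sh]p\rangle$, which is impossible.

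**Example 1.** On the cone of positive semidefinite matrices let $G(x)q=(xq+qx)/2$. Its kernel is $\{q:xq=0\}=S(x)$. For $p\in K^*(x_*)$ we have $p^2\succeq cp$, so $\langle p,G(x)p\rangle=\langle p^2,x\rangle\ge c\langle p,x-x_*\rangle$. Thus $G$ is regular everywhere. For non-linear semidefinite programs, exponential stability is therefore equivalent to the CRC, (SC) and (QG).

**Example 2.** The same equivalence holds on any polyhedron $\{x: s_i(x)=\langle a_i,x\rangle-b_i\ge0\}$ with non-empty interior and $a_i\neq0$, including at degenerate vertices, for

$$G(x)=\Big(I+\sum_i a_ia_i^\top/s_i(x)\Big)^{-1}.$$

In the interior, $\langle q,Gq\rangle=\min_y\big(\|q-\sum y_ia_i\|^2+\sum s_iy_i^2\big)$, and the derivative of this minimum in $s_i$ is $y_i^2$. Solutions of a full-rank least squares problem are bounded uniformly over all positive diagonal weights [14]. Hence $G$ extends to a Lipschitz map on $\Pi$. It is a barrier because $\langle a_i,Ga_i\rangle\le s_i$. Regularity follows from $\langle q,v\rangle^2\le\langle q,Gq\rangle\langle v,G^{-1}v\rangle$: near $x_*$ the last factor is bounded for fixed $v\in T$, and is $O(\|x-x_*\|)$ for $v=x-x_*$.

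**Example 3.** In Theorem 1(ii), (EB) cannot be replaced by (QG). Let $\Pi$ be the epigraph of the convex $C^{1,1}$ function $\varphi(t)=t^2(1+0.1\sin(4\ln|t|))$, let $m=0$, and let $f=x_2-0.8x_1^2$. With $v=(1,\varphi'(x_1))^\top$, the barrier $vv^\top+(x_2-\varphi(x_1))e_2e_2^\top$ is regular at $0$, and (SC) and (QG) hold. However, the boundary points with $\varphi'(x_1)=1.6x_1$ are equilibria, and they accumulate at $0$.

## 3. DIFFERENTIABLE BARRIERS AND THE CURVATURE OF THE BOUNDARY

Suppose that $G(x)=G(0)+G'[x]+o(\|x\|)$ on $\Pi$, with $G'$ linear, and that $\ker G(0)=S$. For $a\in S$ the function $\langle a,G(x)a\rangle$ has a minimum at $0$. Hence the form $G'[h]$ is positive semidefinite on $S$ for $h\in K$, and vanishes on $S\times S$ for $h\in T$. For $a\in S$ and $p\in\operatorname{ri}K^*$ we can therefore define linear operators $N_a:S\to S$ and $W:T\to T$ by

$$\langle N_ab,h\rangle=\langle a,G'[h]b\rangle\quad(h\in\mathbb R^n),\qquad G(0)Wh=G'[h]p\quad(h\in T).$$

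Note that $N_ab=N_ba$ and $N_aa\in K^*$.

**Definition 4.** A barrier differentiable at $x_*$ is *non-degenerate* there if $\ker G(x_*)=S$ and $N_aa\ne0$ for every non-zero $a\in S$.

The operator $W$ plays the role of the curvature term in second-order optimality conditions [11].

**Lemma 4.** *The operator $W$ is symmetric and positive semidefinite. It does not depend on $G$, since*

$$\operatorname{pr}(v-p)=(I+W)^{-1}v+o(\|v\|),\qquad v\in T.\tag{3.1}$$

*For each $h\in T$ there are points $x_\varepsilon=\varepsilon h+o(\varepsilon)$ in $\Pi$ with $\langle p,x_\varepsilon\rangle=\frac12\varepsilon^2\langle h,Wh\rangle+o(\varepsilon^2)$.*

**Proof.** For $v\in T$, the point $z=\operatorname{pr}(v-p)$ minimizes $\langle p,z\rangle+\frac12\|z-v\|^2$ on $\Pi$. The minimum value $\vartheta(v)$ is a $C^1$ function on $T$ with gradient $v-P_Tz$. We have $\|z\|\le\|v\|$ and $\langle p,z\rangle\le\frac12\|v\|^2$, so $P_Sz=O(\|v\|^2)$ by (1.5).

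Expanding $G(z)(p+z-v)=0$ gives $(I+W)P_Tz=v+o(\|v\|)$. Hence $I+W$ maps onto $T$, and (3.1) follows. Thus $\vartheta$ is twice differentiable at $0$ with Hessian $I-(I+W)^{-1}$, and so $W$ is symmetric. As $\operatorname{pr}$ is monotone and non-expansive, the eigenvalues of $(I+W)^{-1}$ lie in $(0,1]$, so $W\succeq0$.

Finally, take $v=\varepsilon(I+W)h$ and $x_\varepsilon=z$. Then

$$\langle p,z\rangle=\vartheta(v)-\tfrac12\|z-v\|^2=\tfrac12\varepsilon^2\big(\langle h+Wh,Wh\rangle-\|Wh\|^2\big)+o(\varepsilon^2).\qquad\square$$

The next proof uses the characteristic function of a cone, due to Koecher and Vinberg (see [15, Chapter I]).

**Lemma 5.** *If $G$ is non-degenerate and $p\in\operatorname{ri}K^*$, then the eigenvalues of $N_p$ are real and positive.*

**Proof.** We may assume $S\ne\{0\}$. The cones $K^*$ and $K_0=K\cap S$ are mutually dual in $S$ and have non-empty interiors there. If $q\in K^*$, $h\in K_0$ and $\langle q,h\rangle=0$, then Lemma 2 at the points $\operatorname{pr}(\varepsilon h)$ gives $\langle N_aq,h\rangle=0$. This says that $q\mapsto N_aq$ is a tangent field on $K^*$. By Lemma 1, $e^{tN_a}K^*=K^*$.

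It follows that $\psi(q)=\ln\int_{K_0}e^{-\langle q,h\rangle}dh$ satisfies $\psi(e^{tN_a}q)=\psi(q)-t\operatorname{tr}N_a$ on $\operatorname{ri}K^*$. Differentiate in $t$ at $0$, and then in $q$ at $p$ along $b$. This gives

$$\langle b,\psi''(p)N_pa\rangle=\langle-\psi'(p),N_ab\rangle.$$

Here $-\psi'(p)$ and $\psi''(p)$ are the mean and covariance of a positive density on $K_0$. So the former is interior to $K_0$ and the latter is positive definite. Since $N_aa\in K^*\setminus\{0\}$ for $a\ne0$, the right-hand side is a symmetric positive definite form in $a,b$. Thus $N_p$ is a product of two symmetric positive definite operators. □

**Theorem 3.** *Let the barrier $G$ be differentiable at $x_*$. Then $x_*$ is exponentially stable if and only if $G$ is non-degenerate at $x_*$ and the CRC, (SC) and (QG) hold. In this criterion (QG) may be replaced by*

$$\langle h,(H+W)h\rangle>0\qquad\forall h\in T_0\setminus\{0\}.\tag{3.2}$$

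*In the stable case all eigenvalues of $Q=-F'(x_*)$ are real and positive.*

**Proof.** Under each set of conditions, $\ker G(0)=S$, the CRC and (SC) hold; for exponential stability this is Theorem 1(i). Relations (1.3) and (2.1) then give

$$Q^\top A^\top=\tau A^\top,\qquad Q^\top a=N_pa\quad(a\in S).\tag{3.3}$$

Suppose that $0$ is exponentially stable. Then (QG) holds by Theorem 1(i). For $h\in K$, the solution starting at $\operatorname{pr}(\varepsilon h)$ is $\varepsilon e^{-tQ}h+o(\varepsilon)$, so $\|e^{-tQ}h\|\le\mu e^{-\lambda t}\|h\|$. Since $K$ spans $\mathbb R^n$, $Q$ is invertible. If $N_aa=0$, semidefiniteness gives $\langle a,G'[h]p\rangle=0$ for all $h\in K$. Then $Q^\top a=0$, so $a=0$. Thus $G$ is non-degenerate.

Next, (QG) implies (3.2). For $h\in T_0$ take $x_\varepsilon$ from Lemma 4, so that $g(x_\varepsilon)=o(\varepsilon)$. Solve

$$\dot y=-G(y)g_x^\top(y)\Gamma^{-1}(y)\,g(x_\varepsilon),\qquad y(0)=x_\varepsilon,\qquad0\le t\le1.$$

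The derivative of $g(y)$ is $-g(x_\varepsilon)$, so Lemma 1 gives $y(1)\in X$. Moreover $\dot y=o(\varepsilon)$, and $\langle p,\dot y\rangle=o(\varepsilon^2)$ because $G(y)p=O(\varepsilon)$. By (2.2), $f(y(1))=\frac12\varepsilon^2\langle h,(H+W)h\rangle+o(\varepsilon^2)$, and (3.2) follows.

Finally, assume non-degeneracy and (3.2). By (3.3) and Lemma 5, $Q^\top$ preserves $T_0^\perp=S\oplus\operatorname{range}A^\top$ and has positive eigenvalues there. Hence $Q$ preserves $T_0$. For $h\in T_0$,

$$Qh=G(0)\,[(H+W)h+A^\top u'(0)h].$$

Eliminating $u'(0)h$ by means of $AQh=0$, we obtain $Qh=R(0)(H+W)h$. Since $\ker R(0)=T_0^\perp$, the restriction of $Q$ to $T_0$ is a product of two symmetric positive definite operators. So all eigenvalues of $Q$ are positive, and a quadratic Lyapunov function for $\dot x=-Qx$ proves exponential stability. □

If $G$ is defined on a full neighbourhood of $x_*$ and is differentiable at $x_*$, the argument of [1, Theorem 3] now applies in the stable case. The unprojected iteration $x_{k+1}=x_k+\alpha F(x_k)$ converges locally at a linear rate for $0<\alpha<2/\lambda_{\max}(Q)$, because $I-\alpha Q$ has spectral radius less than one.

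Conditions 1 and 2 of [1] force $W=0$ at every boundary point. For the unit ball, however, (3.1) gives $W=\|p\|I$. For the semidefinite cone, Example 1 gives $W\neq0$ at every non-zero singular matrix. No choice of $G$ brings these sets within the scope of [1].

**Example 4.** For $\Pi=\{x_2\ge x_1^2\}$, the transformation $x=(y_1,\,y_1^2+y_2^2/4)$ produces, as in [1], the barrier

$$G(x)=\begin{pmatrix}1&2x_1\\2x_1&3x_1^2+x_2\end{pmatrix}.$$

For $f=x_2-\beta x_1^2$ and $m=0$ we have $W=2$ at the origin. The origin is exponentially stable exactly when $\beta<1$, whereas the second-order condition of [1] requires $\beta<0$.

## 4. THE LARGEST BARRIER OF A CONVEX SET

If $G$ is regular at a point, so is every barrier that dominates a positive multiple of $G$ nearby. We therefore look for a barrier that dominates all others. Let $\mathcal V$ be the set of tangent fields on $\Pi$ whose supremum norm and Lipschitz constant are both at most $1$.

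**Theorem 4.** *Every closed convex set $\Pi$ with non-empty interior has a bounded Lipschitz barrier $G_\Pi$, positive definite in the interior, such that*

$$|\langle q,V(x)\rangle|\le C_n\|G_\Pi(x)q\|,\qquad\langle q,V(x)\rangle^2\le C_n\|V(x)\|\,\langle q,G_\Pi(x)q\rangle\tag{4.1}$$

*for all $V\in\mathcal V$, $x\in\Pi$ and $q\in\mathbb R^n$, where $C_n$ depends only on $n$. For every barrier $G$ and every bounded subset of $\Pi$ there is $C$ such that $G\preceq CG_\Pi$ on that subset.*

**Proof.** The set $E(x)=\{V(x):V\in\mathcal V\}$ is convex and symmetric, and is compact by the Arzelà–Ascoli theorem. Its widths

$$d_i(x)=\min_{\dim U=i-1}\ \max_{V\in\mathcal V}\operatorname{dist}(V(x),U),\qquad1\le i\le n,$$

where $U$ runs over linear subspaces, are $1$-Lipschitz functions with values in $[0,1]$.

Let $\delta=\delta(n)\le\frac18$ be a small constant, specified below. For each $i$ and each $r\in\{1,\frac12,\frac14,\dots\}$ choose a maximal $\delta r$-separated subset of

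$$Z_{i,r}=\{(x,v):\ x\in\Pi,\ r/2<d_i(x)\le r,\ v\in E(x),\ \|v\|\le r\}\subset\mathbb R^{2n}.$$

Index the disjoint union of these subsets by $j$. For each chosen pair $(x_j,v_j)\in Z_{i,r}$, take $V_j\in\mathcal V$ with $V_j(x_j)=v_j$, and put

$$U_j(x)=\min\{1,(2-8\|x-x_j\|/r)_+\}\,V_j(x).$$

These fields are tangent, are bounded by $5r/4$, and have Lipschitz constant at most $11$.

If $U_j(x)\ne0$, then $r/4<d_i(x)<5r/4$, which leaves at most three values of $r$ for each $i$. For given $i$ and $r$, the corresponding pairs are $\delta r$-separated and lie in a ball of radius $2r$. So the number of fields that are non-zero at any one point is bounded in terms of $n$. Define

$$G_\Pi(x)=\Big(\sum_jU_j(x)U_j(x)^\top\Big)^{1/2}.$$

This matrix is bounded and annihilates $K^*(x)$. The Araki–Yamagami inequality [16] states that

$$\|(M_1M_1^\top)^{1/2}-(M_2M_2^\top)^{1/2}\|_F\le\sqrt2\,\|M_1-M_2\|_F$$

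for matrices of the same size, in the Frobenius norm. Apply it to the matrices with columns $U_j(x)$ and $U_j(y)$, keeping only those $j$ for which at least one of the two is non-zero. It follows that $G_\Pi$ is Lipschitz.

By continuity it suffices to prove (4.1) at an interior point $x$. There $E(x)$ has non-empty interior. John's theorem gives a centred ellipsoid $\mathcal E$ with $\mathcal E\subset E(x)\subset\sqrt n\,\mathcal E$. Let $a_1,\dots,a_n$ be its orthogonal semi-axes in order of decreasing length. Then $\|a_i\|\le d_i(x)\le\sqrt n\|a_i\|$, so $(x,a_i)\in Z_{i,r}$ for some $r<2\sqrt n\|a_i\|$.

Some chosen pair $(x_j,v_j)$ of this set lies within $\delta r$ of $(x,a_i)$. The vector $w_i=U_j(x)=V_j(x)$ belongs to $E(x)$ and satisfies

$$\|w_i-a_i\|\le2\delta r\le4\delta\sqrt n\,\|a_i\|.$$

Fix $\delta(n)$ so small that these inequalities imply $|\det(w_1,\dots,w_n)|\ge\frac12\prod\|a_i\|$. Any $n$ vectors of $\sqrt n\,\mathcal E$ have determinant at most $n^{n/2}\prod\|a_i\|$ in modulus. By Cramer's rule, every $v\in E(x)$ is a combination of the $w_i$ with coefficients at most $2n^{n/2}$ in modulus. The $n$ indices $j$ used are distinct, so

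$$vv^\top\preceq4n^{n+1}\sum_iw_iw_i^\top\preceq4n^{n+1}G_\Pi(x)^2.$$

This gives the first inequality in (4.1) and positive definiteness. The second inequality follows because the square root is operator monotone and $(vv^\top)^{1/2}=vv^\top/\|v\|$.

Finally, let $G$ be a barrier. After multiplication by a cut-off function and a constant, its columns belong to $\mathcal V$. Hence (4.1) gives $G^2\preceq CG_\Pi^2$ on the given bounded set, and it remains to take square roots. □

By (4.1), and because the columns of $G_\Pi$ are tangent, the equality $\ker G_\Pi(x_*)=S(x_*)$ is equivalent to the following property of the set $\Pi$ alone.

**(T)** Every vector of $T(x_*)$ is the value at $x_*$ of a Lipschitz tangent field.

## 5. PROBLEMS ON SUBANALYTIC SETS

We use Lipschitz stratifications in the sense of Mostowski, in the following form ([17]; see also [18]). Let $Y\subset\mathbb R^n$ be compact and subanalytic, and let $y_0\in Y$. Then there are closed subanalytic sets $\varnothing=Y^{-1}\subset Y^0\subset\dots\subset Y^n=Y$, with $y_0\in Y^0$, and a constant $C_Y$, with two properties:

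* Each stratum $Y^j\setminus Y^{j-1}$ is empty or a smooth $j$-dimensional manifold.
* If $j\ge1$ and $Y^{j-1}\subset Z\subset Y^j$, then every $\ell$-Lipschitz field on $Z$ tangent to the strata extends to a $C_Y\ell$-Lipschitz field on $Y$ tangent to the strata.

We apply this to intersections of $\Pi$ with closed balls. If $q\in K^*(x)$, then $\langle q,\cdot\rangle$ attains its minimum over the stratum through $x$ at $x$. Hence fields tangent to the strata are tangent to $\Pi$. Multiplication by a cut-off function supported inside the ball makes them fields on all of $\Pi$.

**Lemma 6.** *If $\Pi$ is subanalytic, then $G_\Pi$ satisfies Definition 3(b) at every point of $\Pi$.*

**Proof.** Stratify $Y=\Pi\cap\{\|x\|\le1\}$ with $0\in Y^0$. For $y\in Y\setminus Y^0$, let $v(y)$ be the orthogonal projection of the vector $y$ onto the tangent space at $y$ of its stratum. Then $v(y)=y+o(\|y\|)$ as $y\to0$. Otherwise the curve selection lemma would give an analytic arc in a stratum, ending at $0$, whose secants and tangents have different limits, which is impossible.

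Fix $\eta\in(0,\frac12)$, and let $x\in\Pi$ with $\rho=\|x\|>0$ small. Since $Y^0$ is finite, $\operatorname{dist}(x,Y^0)=\rho$. Let $j\ge1$ be the least index with $\operatorname{dist}(x,Y^j)\le\eta^j\rho$, and put $r=\eta^{j-1}\rho$. Then $\operatorname{dist}(x,Y^{j-1})\ge r$. Choose $y\in Y^j$ with $\|x-y\|\le\eta r$. It satisfies $\operatorname{dist}(y,Y^{j-1})\ge r/2$ and $\|y\|\le2\rho$.

The field equal to $0$ on $Y^{j-1}$ and to $v(y)$ at $y$ is $(4\rho/r)$-Lipschitz. Its extension $V$ vanishes at $0$ and has Lipschitz constant at most $4C_Y\rho/r\le4C_Y\eta^{-n}$. Moreover,

$$\|V(x)-x\|\le\|V(x)-V(y)\|+\|v(y)-y\|+\|y-x\|\le(4C_Y+1)\eta\rho+o(\rho).$$

Given $p$ and $\delta$, fix $\eta$ so small that, for small $x$ with $\langle p,x\rangle\ge\delta\rho$, this implies $\langle p,V(x)\rangle\ge\delta\rho/2$ and $\|V(x)\|\le2\rho$. After multiplication by a fixed cut-off function, $V$ belongs to $C\mathcal V$ with $C$ independent of $x$. The second inequality in (4.1) gives $\langle p,G_\Pi(x)p\rangle\ge c\rho$. □

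**Theorem 5.** *Let $\Pi$ be subanalytic, let $f$ and $g$ be of class $C^2$, and let $\tau>0$. The following statements about $x_*\in\Pi$ are equivalent:*

*(1) $x_*$ is exponentially stable for some barrier;*

*(2) $x_*$ is exponentially stable for $G_\Pi$;*

*(3) the CRC, (SC), (QG) and (T) hold at $x_*$.*

**Proof.** Clearly (2) implies (1). If (1) holds for $G$, Theorem 1(i) gives the CRC, (SC), (QG) and $\operatorname{range}G(x_*)=T$. Cutting off the columns of $G$ yields (T). If (3) holds, then $G_\Pi$ is regular at $x_*$ by (T) and Lemma 6, and (EB) holds by Lemma 3(b). Theorem 1(ii) gives (2). □

Condition (T) can fail. For the epigraph of $|t|^{3/2}$, the slope of the boundary is not Lipschitz at the origin, so every Lipschitz tangent field vanishes there. The last theorem shows that such failures are exceptional. Generic optimality conditions for semialgebraic problems were established in [19, 20], and we use measure-theoretic arguments of the same kind.

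**Theorem 6.** *Let $\Pi$ be subanalytic, $f\in C^2$ and $g\in C^\infty$. For almost all $(\omega,\beta)\in\mathbb R^n\times\mathbb R^m$, every local minimizer of the problem*

$$\min\{f(x)-\langle\omega,x\rangle:\ x\in\Pi,\ g(x)=\beta\}$$

*is exponentially stable for the corresponding system (1.2) with the barrier $G_\Pi$ and any $\tau>0$. The conclusion of Theorem 2 also holds there.*

**Proof.** Stratify the intersections of $\Pi$ with an exhausting sequence of balls. For each of the countably many strata $\Sigma$, consider the pairs $(x,q)$ in its normal bundle for which $q$ lies on the boundary of $K^*(x)$ relative to the normal space. This Borel set is null in every fibre, by convexity, and hence null in the $n$-dimensional bundle. Its image under $(x,q)\mapsto x-q$ is null in $\mathbb R^n$. Let $\mathcal N$ be the union of these images.

Let $y\notin\mathcal N$, $x=\operatorname{pr}y$ and $p=x-y$. Take a ball of the sequence containing $x$ in its interior, and let $\Sigma$ be the stratum through $x$. Then $p$ is interior to $K^*(x)$ in the normal space of $\Sigma$. Hence $p\in\operatorname{ri}K^*(x)$, and $T(x)$ is the tangent space of $\Sigma$. The extension property, with $Z=Y^{j-1}\cup\{x\}$ and $j=\dim\Sigma$, gives (T) at $x$; for $j=0$ there is nothing to prove.

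With $L$ the Lagrange function of the unperturbed problem, consider the locally Lipschitz map

$$\Psi(y,u)=\big(L_x(\operatorname{pr}y,u)+y-\operatorname{pr}y,\ \ g(\operatorname{pr}y)\big)$$

of $\mathbb R^{n+m}$ to itself. Exclude the pairs $(\omega,\beta)$ that are images of points of $\mathcal N\times\mathbb R^m$, of points where $\Psi$ is not differentiable, or of points where $\Psi'$ is singular. They form a null set, by Rademacher's theorem and the area formula. Exclude also the pairs for which $\beta$ is a critical value of $g$ restricted to some stratum. They form a null set by Sard's theorem.

For any remaining pair, let $x_*$ be a local minimizer. The CRC holds at $x_*$, since the tangent space of its stratum lies in $T(x_*)$. So $p=L_x(x_*,u_*)-\omega\in K^*(x_*)$ for some $u_*$. With $y_*=x_*-p$ we have $\Psi(y_*,u_*)=(\omega,\beta)$. Therefore $y_*\notin\mathcal N$, which gives (SC) and (T). By Lemma 6, $G_\Pi$ is regular at $x_*$, and $\Gamma(x_*)$ is invertible.

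Suppose that (EB) fails. The first part of the proof of Lemma 3, applied to the perturbed problem, gives $z_k\to x_*$ with $z_k\ne x_*$, together with $u_k\to u_*$, $\nu_k\to p$ and $w_k=o(\|z_k-x_*\|)$. For $y_k=z_k-\nu_k$ we have $y_k\to y_*$ and $\Psi(y_k,u_k)=(\omega+w_k,\beta)$. Since $\Psi'(y_*,u_*)$ exists and is invertible,

$$\|z_k-x_*\|\le\|y_k-y_*\|=O(\|w_k\|),$$

a contradiction. Theorems 1(ii) and 2 complete the proof. □

Subanalyticity cannot simply be omitted from Theorem 6. If a planar convex body has a dense set of corners, every barrier vanishes at the corners and hence on the whole boundary. No minimizer of a non-zero linear function on this body is then exponentially stable for any barrier.
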